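# A Short Proof of the Convergence Rates of Online Gradient Descent for the Kernel-Based Maximum Correntropy Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Hu obtained convergence rates for online gradient descent with the correntropy-induced loss in a reproducing kernel Hilbert space (RKHS). We give a short, self-contained proof of their theorem, in both norms and for the whole range of the regularity parameter. The proof rests on a one-step energy inequality and on the fact that the path of population gradient descent has finite length in $L^2$. It needs no inductive estimate of the generalization errors of the iterates. It also gives a stronger conclusion: the logarithmic factor and the lower bound on the sample size disappear, and a smaller scaling parameter suffices.

**Keywords:** correntropy; online algorithm; last iterate; energy inequality; reproducing kernel Hilbert spaces

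## 1. Introduction

Least squares regression is sensitive to outliers, because the influence of an observation grows with its residual. The maximum correntropy criterion (MCC) limits this influence [1,2]. For a scaling parameter $\sigma>0$, it replaces the square loss by

$$\ell_\sigma(u,v)=\sigma^2\left(1-\exp\left\{-\frac{(u-v)^2}{2\sigma^2}\right\}\right).$$

Let $\mathcal X$ be a compact metric space and $\rho$ a probability distribution on $\mathcal Z=\mathcal X\times\mathbb R$. The task is to estimate the regression function $f_\rho(x)=\mathbb E(Y\mid X=x)$ from independent observations $z_t=(x_t,y_t)$, $1\le t\le T$, with law $\rho$.

The estimators lie in the RKHS $(\mathcal H_K,\|\cdot\|_K)$ of a Mercer kernel $K$ on $\mathcal X$. As in [3], the kernel is normalized by $\sup_x K(x,x)=1$. With $K_x=K(x,\cdot)$, every $f\in\mathcal H_K$ then satisfies

$$f(x)=\langle f,K_x\rangle_K,\qquad \|f\|_\infty\le\|f\|_K. \tag{1}$$

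**Definition 1.** *Online gradient descent for MCC with step size $\eta>0$ starts from $f_1=0$ and sets*

$$f_{t+1}=f_t-\eta w_t\,(f_t(x_t)-y_t)K_{x_t},\qquad w_t=\exp\left\{-\frac{(f_t(x_t)-y_t)^2}{2\sigma^2}\right\}. \tag{2}$$

Here $w_t(f_t(x_t)-y_t)$ is the derivative of $\ell_\sigma(\cdot,y_t)$ at $f_t(x_t)$.

Although $\ell_\sigma$ is not convex, Wang and Hu [3] proved that $f_{T+1}$ approaches $f_\rho$ at a nearly optimal rate when $\sigma$ is large. Their proof adapts the least squares analysis of Ying and Pontil [4]. In that analysis the noise at each step depends on the current iterate. The last error is therefore bounded in terms of all earlier errors, and these must be controlled by a separate induction.

We avoid this feedback by evaluating the noise along a deterministic path. The noise terms are then independent, one square-integrable function controls all their variances, and their total contribution is bounded by a telescoping sum.

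## 2. Preliminaries and Main Results

Assume that $|Y|\le M$ almost surely. Let $\rho_{\mathcal X}$ be the marginal of $\rho$ on $\mathcal X$, and write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$. The integral operator

$$L_Kf=\int_{\mathcal X}f(x)K_x\,d\rho_{\mathcal X}(x)$$

maps $L^2_{\rho_{\mathcal X}}$ into $\mathcal H_K$. We use two standard facts about it [5]. On $L^2_{\rho_{\mathcal X}}$ it is self-adjoint with $0\le L_K\le I$. Its square root also takes values in $\mathcal H_K$, with

$$\|L_K^{1/2}f\|_K\le\|f\|_\rho. \tag{3}$$

The regularity assumption is that of [3]:

$$f_\rho=L_K^r g\quad\text{for some } r>0 \text{ and } g\in L^2_{\rho_{\mathcal X}}. \tag{4}$$

For $r>\frac12$, we identify $f_\rho$ as usual with the element $L_K^{1/2}L_K^{r-1/2}g$ of $\mathcal H_K$.

**Theorem 1.** *Assume (4). Let $T\ge1$ and $\sigma>0$, and run (2) with $\eta=T^{-\frac{2r}{2r+1}}$. Then*

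$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2\le C\max\left\{T^{-\frac{2r}{2r+1}},\;T^{\frac{4}{2r+1}}\sigma^{-4}\right\}. \tag{5}$$

*If $r>\frac12$, then also*

$$\mathbb E\|f_{T+1}-f_\rho\|_K^2\le C'\max\left\{T^{-\frac{2r-1}{2r+1}},\;T^{\frac{4}{2r+1}}\sigma^{-4}\right\}. \tag{6}$$

*The constants $C$ and $C'$ depend only on $M$, $r$ and $\|g\|_\rho$.*

**Remark 1.** Theorem 1 of [3] concerns the same algorithm, step size and assumption (4). It has an extra factor $\log T$ in the first term of (5), and $T^{5/(2r+1)}$ in place of $T^{4/(2r+1)}$ in both bounds. It also requires

$$T>\left(24\big((1/2e)^{1/2}+1\big)^2\log T\right)^{\frac{2r+1}{2r}}.$$

It therefore follows from the theorem above. (Its $L^2$ bound is to be read for $T\ge2$, since $\log 1=0$.) For $\sigma\ge T^{\frac{r+2}{2(2r+1)}}$, the bound (5) gives the rate $T^{-2r/(2r+1)}$ with no logarithmic loss.

**Remark 2.** The closest later result is that of Guo, Christmann and Shi [6], who treat a class of robust losses containing $\ell_\sigma$. Their $L^2$ bound already has the term $T^{4/(2r+1)}\sigma^{-4}$. It keeps the factor $\log T$ and requires the step size to be reduced by a constant factor. Their $\mathcal H_K$ bound assumes the capacity condition $\operatorname{Tr}(L_K^\beta)<\infty$ for some $\beta<1$. Conditions of this type have also been used to remove the logarithm for the least squares loss [7,8]. No such condition is needed here.

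**Remark 3.** Several ingredients of the proof are known, and each is proved again below.

- The energy inequality (7) is familiar from the theory of the LMS filter; see Hassibi, Sayed and Kailath [9].
- The bound on $\|f_t\|_K$ and the cubic remainder estimate in the proof of Lemma 1 come from [3]. Lemma A1 is a variant of an estimate in [4].
- Comparison with population gradient descent is standard in the study of early stopping [10].
- The expansion (12) is a reversed martingale decomposition. Tarrès and Yao [11] use one around the Tikhonov path for the $\mathcal H_K$-norm, and turn to a forward decomposition for the $L^2$-norm.
- The dissipation behind (14) appears in trace form in Jain et al. [12], for identically distributed noise at a fixed minimizer. Schliserman and Koren [13] also combine equality in law with telescoping, again assuming that a minimizer exists.

When $r<\frac12$, there need not be a minimizer in $\mathcal H_K$. The step we have not found in earlier work is to dominate the residuals along the whole population path by one function (Lemma 2). This makes the telescoping argument available in $L^2$ for every $r>0$. It removes the need for the induction on generalization errors in [3, Lemma 2], for the step size restriction that closes that induction, and for the harmonic sum in [3, Lemma A3].

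## 3. Proofs of Main Result

The step size in Theorem 1 satisfies $0<\eta\le1$ and $\eta T\ge1$. Nothing else about it is used until the final substitution.

We start with the energy inequality. For $f\in\mathcal H_K$, $x\in\mathcal X$, $b\in\mathbb R$ and $0\le a\le1$,

$$\|f-a(f(x)-b)K_x\|_K^2\le\|f\|_K^2+ab^2-af(x)^2. \tag{7}$$

Indeed, by (1) and $a^2K(x,x)\le a$, the left side is at most $\|f\|_K^2-2a(f(x)-b)f(x)+a(f(x)-b)^2$, which equals the right side.

We compare $f_t$ with the online least squares iterates $h_t$ and the deterministic population iterates $m_t$. These are defined in $\mathcal H_K$ by $h_1=m_1=0$ and

$$h_{t+1}=h_t-\eta(h_t(x_t)-y_t)K_{x_t},\qquad m_{t+1}=m_t+\eta L_K(f_\rho-m_t). \tag{8}$$

By (4), the second recursion gives

$$f_\rho-m_{t+1}=L_K^r(I-\eta L_K)^tg,\qquad t\ge0. \tag{9}$$

The first lemma disposes of the nonconvexity of the loss.

**Lemma 1.** *Almost surely, $\|f_{T+1}-h_{T+1}\|_K^2\le16M^6(\eta T)^4\sigma^{-4}$.*

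**Proof.** Taking $a=\eta w_t$ and $b=y_t$ in (7) gives $\|f_{t+1}\|_K^2\le\|f_t\|_K^2+\eta M^2$. Hence, for $t\le T$,

$$|f_t(x_t)-y_t|\le M\sqrt{\eta T}+M\le2M\sqrt{\eta T}.$$

Put $\delta_t=(1-w_t)(f_t(x_t)-y_t)$. Since $0\le 1-e^{-s}\le s$ for $s\ge0$,

$$|\delta_t|\le\frac{|f_t(x_t)-y_t|^3}{2\sigma^2}\le4M^3(\eta T)^{3/2}\sigma^{-2}.$$

By (2) and (8), the difference $u_t=f_t-h_t$ satisfies $u_1=0$ and $u_{t+1}=u_t-\eta(u_t(x_t)-\delta_t)K_{x_t}$. Taking $a=\eta$ and $b=\delta_t$ in (7) gives $\|u_{T+1}\|_K^2\le\eta\sum_{t=1}^T\delta_t^2$, and the claim follows. □

Next we bound the distance from $h_{T+1}$ to $m_{T+1}$ in terms of the largest residual along the population path,

$$F(z)=\max_{1\le t\le T}|y-m_t(x)|,\qquad z=(x,y)\in\mathcal Z.$$

This function does not depend on the sample.

**Proposition 1.** *We have*

$$\mathbb E\|h_{T+1}-m_{T+1}\|_\rho^2\le\eta\int_{\mathcal Z}F^2\,d\rho, \tag{10}$$

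$$\mathbb E\|h_{T+1}-m_{T+1}\|_K^2\le\eta^2T\int_{\mathcal Z}F^2\,d\rho. \tag{11}$$

**Proof.** Define

$$P_tf=f-\eta f(x_t)K_{x_t},\qquad \xi_t=(y_t-m_t(x_t))K_{x_t}-L_K(f_\rho-m_t).$$

Both $P_t$ and $\xi_t$ depend on the sample only through $z_t$, and $\mathbb E\xi_t=0$. By (7) with $b=0$, the linear operator $P_t$ is a contraction of $\mathcal H_K$. From (8) we get $h_{t+1}-m_{t+1}=P_t(h_t-m_t)+\eta\xi_t$, so

$$h_{T+1}-m_{T+1}=\eta\sum_{t=1}^TQ_t\xi_t,\qquad Q_t=P_T\cdots P_{t+1},\quad Q_T=I. \tag{12}$$

Let $\|\cdot\|$ be either of the two norms and $\langle\cdot,\cdot\rangle$ its inner product. For $s<t$, none of $Q_s$, $Q_t$, $\xi_t$ depends on $z_s$. Integrating over $z_s$ first therefore gives $\mathbb E\langle Q_s\xi_s,Q_t\xi_t\rangle=0$.

For fixed $z_{t+1},\dots,z_T$, the vector $Q_t\xi_t$ equals $(y_t-m_t(x_t))Q_tK_{x_t}$ minus its mean over $z_t$. Its second moment is thus at most $\int F(z)^2\|Q_tK_x\|^2\,d\rho(z)$. Consequently,

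$$\mathbb E\|h_{T+1}-m_{T+1}\|^2\le\eta^2\int_{\mathcal Z}F(z)^2\sum_{t=1}^T\mathbb E\|Q_tK_x\|^2\,d\rho(z). \tag{13}$$

Since $\|Q_tK_x\|_K\le1$, this proves (11).

For (10), fix $x$ and set $v_1=K_x$ and $v_{k+1}=P_kv_k$. The $P_t$ are independent and identically distributed, so $Q_tK_x$ has the same law as $v_{T-t+1}$. Also, $v_k$ is independent of $x_k$, so $\mathbb E\|v_k\|_\rho^2=\mathbb E[v_k(x_k)^2]$. Now (7) with $a=\eta$ and $b=0$ yields

$$\eta\sum_{t=1}^T\mathbb E\|Q_tK_x\|_\rho^2=\mathbb E\sum_{k=1}^T\eta\,v_k(x_k)^2\le\mathbb E\sum_{k=1}^T\left(\|v_k\|_K^2-\|v_{k+1}\|_K^2\right)\le1. \tag{14}$$

Inserting (14) into (13) proves (10). □

It remains to bound $F$ independently of $T$ and $\eta$. This is possible because the population path has bounded length in $L^2_{\rho_{\mathcal X}}$.

**Lemma 2.** *With $B=M+(2+\frac1r)\|g\|_\rho$, we have $\int_{\mathcal Z}F^2\,d\rho\le B^2$.*

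**Proof.** Since $m_1=0$, we have $F(z)\le M+\sum_{t=1}^{T}|m_{t+1}(x)-m_t(x)|$ for almost every $z$. By (8) and (9), $m_{t+1}-m_t=\eta L_K^{r+1}(I-\eta L_K)^{t-1}g$. The triangle inequality and Lemma A1 give

$$\left(\int_{\mathcal Z}F^2\,d\rho\right)^{1/2}\le M+\|g\|_\rho\sum_{k=0}^\infty\eta\left(1+\frac{\eta k}{r+1}\right)^{-r-1}.$$

The terms of the series decrease, so its sum is at most

$$\eta+\int_0^\infty\left(1+\frac{u}{r+1}\right)^{-r-1}du=\eta+\frac{r+1}{r}\le2+\frac1r.\qquad\square$$

**Proof of Theorem 1.** Write

$$f_{T+1}-f_\rho=(f_{T+1}-h_{T+1})+(h_{T+1}-m_{T+1})+(m_{T+1}-f_\rho).$$

Lemma 1 bounds the first term in both norms, since $\|\cdot\|_\rho\le\|\cdot\|_K$ by (1). Proposition 1 and Lemma 2 bound the second. For the third, (9) and Lemma A1 give $\|m_{T+1}-f_\rho\|_\rho\le r^r(\eta T)^{-r}\|g\|_\rho$. Therefore

$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2\le3\left[16M^6(\eta T)^4\sigma^{-4}+B^2\eta+r^{2r}\|g\|_\rho^2(\eta T)^{-2r}\right].$$

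If $r>\frac12$, then (3) and (9) give $\|m_{T+1}-f_\rho\|_K\le\|L_K^{r-1/2}(I-\eta L_K)^Tg\|_\rho$. Applying Lemma A1 with $s=r-\frac12$, we obtain

$$\mathbb E\|f_{T+1}-f_\rho\|_K^2\le3\left[16M^6(\eta T)^4\sigma^{-4}+B^2\eta^2T+\left(r-\tfrac12\right)^{2r-1}\|g\|_\rho^2(\eta T)^{1-2r}\right].$$

For $\eta=T^{-\frac{2r}{2r+1}}$ we have

$$\eta T=T^{\frac1{2r+1}},\qquad(\eta T)^{-2r}=\eta,\qquad(\eta T)^{1-2r}=\eta^2T=T^{-\frac{2r-1}{2r+1}}.$$

Thus (5) and (6) hold with

$$C=3\left(16M^6+B^2+r^{2r}\|g\|_\rho^2\right),\qquad C'=3\left(16M^6+B^2+\left(r-\tfrac12\right)^{2r-1}\|g\|_\rho^2\right).\qquad\square$$

## Appendix A. A Useful Lemma

**Lemma A1.** *For $s>0$, $0<\eta\le1$ and any integer $k\ge0$, the operator norm on $L^2_{\rho_{\mathcal X}}$ satisfies*

$$\|L_K^s(I-\eta L_K)^k\|\le\left(1+\frac{\eta k}{s}\right)^{-s}.$$

**Proof.** The spectrum of $L_K$ lies in $[0,1]$. For $\lambda$ in this interval, two applications of $1+u\le e^u$ give

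$$0\le\lambda^s(1-\eta\lambda)^k\le\left(\lambda e^{-\eta k\lambda/s}\right)^s\le\left(\frac{\lambda}{1+\eta k\lambda/s}\right)^s.$$

The last expression increases with $\lambda$, and its value at $\lambda=1$ is the stated bound. □
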